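# Persistent Monitoring on a Line with Overlapping Sensing Ranges: A Sharp Fourth-Order Bound for Move-and-Dwell Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents of bounded speed that move on a line and estimate the states of fixed targets. The targets are detectable linear systems with nondegenerate noise, the signal to noise ratio decays linearly with distance, and the cost is the time-averaged mean squared error. Pinto, Andersson, Hendrickx and Cassandras proved that, when the sensing ranges are separated by gaps, it suffices to alternate finitely often between full speed and rest. We determine what this restriction costs without separation. For any placement of the targets and any horizon $T\ge1$, such policies with $n$ switches per agent come within $C(T/n)^4$ of the optimum once $n/T$ exceeds a threshold. Neither $C$ nor the threshold depends on $T$. An instance with two agents and four targets has a matching lower bound. If the overlaps are narrower than a model-dependent constant, $O(T)$ switches are exactly optimal, uniformly as the gaps close. The fourth-order bounds extend to periodic trajectories of long period $T$, with an extra $O(1/T)$ term in the upper bound.

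## I. Introduction

In persistent monitoring, a few mobile sensors keep track of targets whose states drift randomly. Every estimate deteriorates while its target is unobserved, so the agents must share their time among the targets. Optimizing their motion is an infinite-dimensional problem, and practical methods search over a family of trajectories with finitely many parameters. On a line, the standard family consists of *move-and-dwell* policies, in which each agent is always either at full speed or at rest. This paper asks how much is lost by searching only in that family.

The question is related to sensor scheduling, where sensors switch between targets without travel time. There, fast periodic switching approaches a convex lower bound in continuous time [2], and periodic schedules approximate the optimal average cost in discrete time [3]. It is also related to the approximation of general controls by controls with few switches. Sum-up rounding has a first-order error bound in the grid size on a fixed horizon [4]. Rates for total variation regularization are known under hypotheses on how the optimal switching times accumulate [5].

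Within persistent monitoring, move-and-dwell parameterizations were developed in [6], [7] for a scalar uncertainty with prescribed growth and decay rates. The closest work to ours is that of Pinto, Andersson, Hendrickx and Cassandras [1], where the uncertainty is the covariance of a Kalman-Bucy filter. Their Proposition 4 states that if the sensing ranges are separated by gaps of at least $d_{\min}>0$, then move-and-dwell policies with $2T/d_{\min}+4$ switches per agent are optimal on a horizon $T$. This bound diverges as the ranges approach each other, and the overlapping case is left open there. A later result for moving targets also assumes separated ranges [8], and the minimax analysis in [9] treats one target at a time on a graph.

We keep the model and standing assumptions of [1] and drop the separation hypothesis. Our main result is that, for $T\ge1$ and $n/T$ above a horizon-independent threshold, $n$ switches per agent lose at most $C(T/n)^4$, whatever the overlap (Prop. 1). No regularity of the optimal control is assumed. The exponent is the best possible, since one fixed instance loses at least $c(T/n)^4$ for all $n\ge T\ge1$ (Prop. 3). We also strengthen the exact statement of [1]. For $T\ge1$, it persists when the ranges touch or overlap by a small model-dependent amount, with a number of switches that does not involve $d_{\min}$ (Prop. 2). Finally, we transfer these bounds to the steady state problem (Prop. 4).

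Several tools are borrowed. The replacement of a path by one that stays closer to a target is from [1]. The information form of the filter is used as in [2], and matching moments on short intervals is a familiar way to obtain higher-order discretizations [10]. The selection step adapts the linear dependence method of Bárány and Grinberg [11]. The main difficulty here is that the sensing functions have corners, which an optimal path might cross infinitely often. We handle it by matching moments only on average, and then selecting paths whose errors cancel over time.

Section II states the model, and Section III describes how the cost responds to a change in sensing. Section IV proves the upper bound and the exact result. Section V gives the lower bound, Section VI treats periodic trajectories, and Section VII concludes.

## II. Problem Formulation

We use the one-dimensional model of [1], with bounded speed and no control penalty. Target $i\in\{1,\dots,M\}$ is located at $x_i\in\mathbb R$. Its state $\phi_i\in\mathbb R^{L_i}$ has drift $A_i\phi_i$ and is driven by white noise of intensity $Q_i$. Agent $j\in\{1,\dots,N\}$ starts at a given position and obeys $\dot s_j=u_j$, with $|u_j|\le1$. It observes $\sqrt{g_{i,j}(s_j)}\,H_i\phi_i$ in independent white noise of intensity $R_i$, where
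$$g_{i,j}(x)=\big(1-|x-x_i|/r_{i,j}\big)^+,\qquad r_{i,j}>0.$$
Here $x^\pm=\max(\pm x,0)$. With $G_i=H_i'R_i^{-1}H_i$, the Kalman-Bucy covariance satisfies
$$\dot\Omega_i=A_i\Omega_i+\Omega_iA_i'+Q_i-\eta_i\Omega_iG_i\Omega_i,\qquad \eta_i=\sum_jg_{i,j}(s_j).\tag{1}$$
The cost of a policy $u$ is
$$J_T(u)=\frac1T\int_0^T\xi(t)\,dt,\qquad \xi=\sum_i\operatorname{tr}\Omega_i.$$
The following assumptions hold throughout.

**Assumption 1.** Each pair $(A_i,H_i)$ is detectable.

**Assumption 2.** Each of $Q_i$, $R_i$ and $\Omega_i(0)$ is positive definite.

We may suppose $H_i\neq0$, since otherwise the cost of target $i$ does not depend on the policy. Fix $q>0$ with $Q_i\succeq qI$ for all $i$.

A *path* is a 1-Lipschitz function of time. It is *move-and-dwell* if it consists of finitely many affine pieces with slopes in $\{-1,0,1\}$. Let $J_T^*$ be the infimum of $J_T$ over all policies. Let $J_T^*(n)$ be the infimum over move-and-dwell policies with at most $n$ switches per agent.

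Let $X$ be a closed interval of length $d\ge1$ that contains the targets and the initial positions. The *model data* are $M$, $N$, $d$, the matrices above, and the extreme radii $r_{\min}$, $r_{\max}$. Unless stated otherwise, constants are positive and depend only on the model data. In particular, they do not depend on $T$ or on the positions within $X$. The values of $C$ and $c$ may change from line to line.

The *corners* of agent $j$ are the points $x_i$ and $x_i\pm r_{i,j}$, $i=1,\dots,M$. Corners may coincide. We write $\rho>0$ for the least distance between two distinct corners of the same agent.

## III. Sensitivity of the Estimation Cost

### A. Bounds on the Covariance

The information matrix $W_i=\Omega_i^{-1}$ satisfies
$$\dot W_i=-W_iA_i-A_i'W_i-W_iQ_iW_i+\eta_iG_i.\tag{2}$$
Our first lemma says that more sensing is better and that initial conditions are forgotten. The case $k=0$ of part (b) is [1, Lemma 1].

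**Lemma 1.** *(a) There is a constant $\Lambda$ such that every policy satisfies $\operatorname{tr}W_i\le\Lambda$. Also, $\dot\xi\le C(1+\xi)$.*

*(b) Let $\Omega_i,\tilde\Omega_i$ be positive definite solutions of the Riccati equation in (1) with continuous inputs $\tilde\eta_i\ge\eta_i\ge0$. If $\tilde\Omega_i(0)\preceq(1+k)\Omega_i(0)$ with $k\ge0$, then*
$$\tilde\Omega_i(t)\preceq(1+\theta(t))\,\Omega_i(t),\qquad\theta(t)=k\exp\Big(-\int_0^t q/\xi\Big).$$

*Proof.* We omit the index $i$. By (2),
$$\tfrac{d}{dt}\operatorname{tr}W\le2\|A\|\operatorname{tr}W-q(\operatorname{tr}W)^2/L+N\operatorname{tr}G,$$
which is negative when $\operatorname{tr}W$ is large. The bound on $\dot\xi$ follows by dropping the last term of the Riccati equation.

For (b), let $Z=(1+\theta)\Omega$. Since $\Omega\preceq\xi I$,
$$\dot Z-(AZ+ZA'+Q-\tilde\eta ZGZ)\succeq\dot\theta\,\Omega+\theta Q\succeq0.$$
Hence $\Delta=Z-\tilde\Omega$ satisfies $\dot\Delta\succeq S\Delta+\Delta S'$, where $S=A-\frac12\tilde\eta(Z+\tilde\Omega)G$. As $\Delta(0)\succeq0$, variation of constants gives $\Delta\succeq0$. ∎

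An optimal policy exists by the Arzelà-Ascoli theorem and continuous dependence in (1). Projecting the paths onto $X$ does not decrease any $\eta_i$, so some optimal policy stays in $X$. From now on, optimal policies are taken to have this property. They keep the covariance bounded even when the targets are unstable.

**Lemma 2.** *There is a constant $B$ such that, for every $T$, every optimal policy satisfies $\xi\le B$ on $[0,T]$.*

*Proof.* See Appendix A. ∎

### B. Expansion of the Cost

Fix a target and two inputs $\eta$ and $\tilde\eta=\eta+\delta$, with the same initial covariance. Put $D=\tilde W-W$ and $F=-(A+QW)$. By (2),
$$\dot D=F'D+DF-DQD+\delta G,\qquad D(0)=0.\tag{3}$$
Let $\Phi$ be the transition matrix of $\dot x=F'x$, and define
$$P(t)=\int_t^T\Phi(\tau,t)'\,\Omega(\tau)^2\,\Phi(\tau,t)\,d\tau,\qquad w=\operatorname{tr}(PG).\tag{4}$$
Then $\dot P=-FP-PF'-\Omega^2$ and $P(T)=0$, so
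$$\tfrac{d}{dt}\operatorname{tr}(PD)=w\delta-\operatorname{tr}(\Omega^2D)-\operatorname{tr}(PDQD).$$
Integrating, and using $\tilde\Omega-\Omega=-\Omega D\Omega+\Omega D\tilde\Omega D\Omega$, we obtain the identity
$$\int_0^T\operatorname{tr}(\tilde\Omega-\Omega)=-\int_0^Tw\delta+\int_0^T\operatorname{tr}\big(PDQD+\Omega D\tilde\Omega D\Omega\big).\tag{5}$$
The weight $w_i(t)$ is thus the marginal value of sensing target $i$ at time $t$. The next lemma controls the weights and the remainder uniformly in $T$.

**Lemma 3.** *Let $w_i$ be the weights of an optimal policy, and let $m(t)=\min(1,T-t)$.*

*(a) The second derivative $\ddot w_i$ exists and is $C$-Lipschitz. Moreover, $w_i=mv_i$, where $v_i$ is $C$-Lipschitz and $c\le v_i\le C$.*

*(b) For another policy, put $\delta_i=\tilde\eta_i-\eta_i$ and*
$$y=\max_{i,t}\Big|\int_0^t\delta_i\Big|,\qquad z=\max_i\int_0^T|\delta_i|.$$
*There is a constant $y_0$ such that, if $y\le y_0$, then $\tilde\xi\le2B$ and*
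$$\int_0^T(\tilde\xi-\xi)\le-\sum_i\int_0^Tw_i\delta_i+C\min(Ty^2,z^2).\tag{6}$$

*Proof.* See Appendix B. ∎

## IV. Parameterization of Trajectories with Overlapping Ranges

Given a path $s$ on $[\alpha,\beta]$, all paths with the same endpoint values lie between the envelopes
$$V(t)=\max\{s(\alpha)-(t-\alpha),\,s(\beta)-(\beta-t)\},\qquad U(t)=\min\{s(\alpha)+(t-\alpha),\,s(\beta)+(\beta-t)\}.$$
Note that $\max U-\min V=\beta-\alpha$. For a point $x$, let $\Pi_x(t)$ be the point of $[V(t),U(t)]$ closest to $x$. It lies between $x$ and $s(t)$. The paths $U$, $V$ and $\Pi_x$ are move-and-dwell and have the same endpoint values as $s$. They have at most two, two and three pieces, respectively.

### A. Arbitrary Overlap

When only target $i$ is in range, $\Pi_{x_i}$ senses at least as well as $s$ at every instant. This is the argument of [1]. With several targets in range there may be no such path. The next lemma provides a substitute that is correct on average.

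**Lemma 4.** *Let $s$ be a path of agent $j$ on an interval $\mathcal I$ of length less than $\rho$. There is a random path $\tilde s$ with finitely many outcomes, each move-and-dwell with at most 42 pieces and the same endpoint values as $s$, such that*
$$\mathbb E\int_{\mathcal I}p(t)\big[g_{i,j}(\tilde s(t))-g_{i,j}(s(t))\big]dt=0\tag{7}$$
*for every $i$ and every polynomial $p$ of degree at most two.*

*Proof.* The interval $[\min V,\max U]$ contains at most one corner. Place the origin at that corner, or anywhere in the interval if there is none. On this interval, each $g_{i,j}(x)$ is a linear combination of $1$, $x^+$ and $x^-$. It therefore suffices to match, in expectation, the vector
$$\mathcal M(s)=\Big(\int_{\mathcal I}t^ks^+,\ \int_{\mathcal I}t^ks^-\Big)_{k=0,1,2}\in\mathbb R^6.$$
Let $\mathcal S$ be the set of permitted outcomes. It is compact in the uniform norm, so the convex hull of $\mathcal M(\mathcal S)$ is compact. We must show that this hull contains $\mathcal M(s)$.

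By the separation theorem, it is enough to prove the following claim. Let $a,b$ be polynomials of degree at most two, and put $\psi(t,x)=a(t)x^++b(t)x^-$. Then some $\hat s\in\mathcal S$ satisfies $\psi(t,\hat s(t))\ge\psi(t,s(t))$ on $\mathcal I$.

Cut $\mathcal I$ at the roots of those of $a$, $b$ and $a-b$ that are not identically zero. This gives at most seven subintervals, on which none of the three changes sign. On each we define $\hat s$ using the envelopes of that subinterval.

1. If $a\ge0\ge b$, then $\psi$ is nondecreasing in $x$, and we take $U$. If $b\ge0\ge a$, we take $V$.
2. If $a,b\le0$, we take $\Pi_0$.
3. If $a,b\ge0$ and $s$ has no zero, we take $U$ when $s>0$ and $V$ when $s<0$.
4. If $a,b\ge0$ and $s$ has a zero, we cut again at its first and last zeros and use the envelopes of the three parts. On each outer part, $s$ has one sign and we proceed as in case 3. On the middle part, $U=-V\ge|s|$. There we take $U$ if $a\ge b$, and $V$ otherwise.

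In every case $\psi$ does not decrease, the endpoint values are kept, and at most six pieces are used. This proves the claim. ∎

Independent choices on successive intervals would let the errors accumulate like a random walk. We avoid this with the method of [11], carrying along a linear objective.

**Lemma 5.** *Let $(\zeta_k,\gamma_k)\in\mathbb R^M\times\mathbb R$, $k=1,\dots,K$, be random pairs with finitely many outcomes. Suppose that $\mathbb E\zeta_k=0$ and $\|\zeta_k\|_\infty\le\epsilon$. One can select an outcome $(\hat\zeta_k,\hat\gamma_k)$ of each pair so that*
$$\max_l\Big\|\sum_{k\le l}\hat\zeta_k\Big\|_\infty\le2M\epsilon,\qquad\sum_k\hat\gamma_k\le\sum_k\mathbb E\gamma_k.$$

*Proof.* We modify the distributions in stages. Call an index *free* if its current distribution is not a point mass. After stage $l$, at most $M$ of the indices $k\le l$ will be free, $\sum_{k\le l}\mathbb E\zeta_k$ will be zero, and the later distributions will be untouched.

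At stage $l$, include index $l$, which keeps the sum zero. If $M+1$ of the included indices are free, pick two support points for each. The $M+1$ differences between the corresponding values of $\zeta$ are linearly dependent. Hence there is a nontrivial way to transfer probability within these pairs that preserves $\sum_{k\le l}\mathbb E\zeta_k$. Choose its direction so that $\sum_k\mathbb E\gamma_k$ does not increase, and continue until a probability vanishes. Each such step shrinks a support, so after finitely many steps at most $M$ included indices are free.

After stage $K$, give each remaining free index its outcome with the smallest $\gamma$. This proves the second inequality. An index that is not free is never changed. Among $k\le l$, the final selection therefore differs from the distributions after stage $l$ in at most $M$ indices. Each of these changes the sum by at most $2\epsilon$. ∎

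We can now prove the main result.

**Proposition 1.** *Under Assumptions 1 and 2, there are constants $C_0$ and $C$, depending only on the model data, with the following property. For every placement of the targets in $X$, every $T\ge1$ and every integer $n\ge C_0(1+1/\rho)T$,*
$$J_T^*(n)\le J_T^*+C\,(T/n)^4.$$

*Proof.* Take an optimal policy, with paths $s_j$ and weights $w_i$. Divide $[0,T]$ into $K=\lfloor n/42\rfloor$ intervals $\mathcal I_k$ of length $h=T/K$. For $C_0$ large enough,
$$h\le84T/n,\qquad h<\min(1,\rho),\qquad N(2M+1)h^2/r_{\min}\le y_0.$$

Fix $j$ and apply Lemma 4 on each $\mathcal I_k$. Put $\delta_{i,j}=g_{i,j}(\tilde s_j)-g_{i,j}(s_j)$, so that $|\delta_{i,j}|\le h/r_{\min}$. Define
$$\zeta_k=\Big(\int_{\mathcal I_k}\delta_{i,j}\Big)_{i=1}^M,\qquad\gamma_k=-\sum_i\int_{\mathcal I_k}w_i\delta_{i,j}.$$
Then $\|\zeta_k\|_\infty\le h^2/r_{\min}$, and $\mathbb E\zeta_k=0$ by (7). By Lemma 3(a), $w_i$ is within $Ch^3$ of a quadratic polynomial on $\mathcal I_k$. By (7), that polynomial contributes nothing to $\mathbb E\gamma_k$. Hence $\mathbb E\gamma_k\le Ch^5$.

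Select outcomes by Lemma 5 and concatenate them. Doing this for every agent gives a move-and-dwell policy with at most $42K\le n$ pieces per agent. Its sensing errors $\delta_i=\sum_j\delta_{i,j}$ satisfy
$$y\le N(2M+1)h^2/r_{\min},\qquad-\sum_i\int_0^Tw_i\delta_i\le CKh^5=CTh^4.$$
The bound on $y$ allows for one incomplete interval. By (6), the cost exceeds $J_T^*$ by at most $Ch^4$. ∎

Thus, on a fixed instance, accuracy $\epsilon$ needs only $O(\epsilon^{-1/4})$ switches per unit time.

### B. Exact Optimality for Narrow Overlaps

Near the edge of a sensing range, the signal is weak. We show that an optimal agent neither slows down nor turns where two such edges nearly meet. This plays the role of the gap $d_{\min}$ in [1].

**Proposition 2.** *Under Assumptions 1 and 2, there is $\sigma>0$, depending only on the model data, with the following property. If*
$$|x_i-x_k|\ge r_{i,j}+r_{k,j}-\sigma\qquad\text{for all }j\text{ and all }i\ne k,\tag{8}$$
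*then $J_T^*(n)=J_T^*$ for every $T\ge1$ and $n\ge24T/\sigma$, and this value is attained.*

*Proof.* Let $\sigma=\ell^3$, where $\ell\le\frac14\min(1,r_{\min})$ will be chosen small. The constants below do not depend on $\ell$. Take an optimal policy, fix an agent and omit its index. Put
$$\Psi(t,x)=\sum_iw_i(t)g_i(x),\qquad\psi(t)=\Psi(t,s(t)).$$

Order the targets from left to right. By (8), only consecutive ranges can overlap. Whenever the edges $x_i+r_i$ and $x_{i+1}-r_{i+1}$ are within $\sigma$ of each other, let $p$ be their midpoint and call $[p-\sigma/2,p+\sigma/2]$ a *border*. The borders are disjoint and contain all overlaps. For $|x-p|\le r_{\min}/2$, the point $x$ lies between $x_i$ and $x_{i+1}$, and Lemma 3(a) gives
$$c\,m(t)\,(|x-p|-\sigma)\le\Psi(t,x)\le C\,m(t)\,(|x-p|+\sigma).\tag{9}$$

We claim that $s$ is affine with slope $\pm1$ on every time interval that it spends in a border. Suppose not. Then $s$ stays in a border during some $[\alpha,\beta]$ with
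$$|s(\beta)-s(\alpha)|<\beta-\alpha\le\sigma.$$

*Step 1: the agent stays near the border for a time $\ell$.* We use the classical variation by a time shift. Assume first that $\alpha\ge1/4$. For $t_1\in[\alpha-\ell,\alpha]$ and small $\epsilon>0$, modify $s$ as follows:

- On $[t_1,t_1+\epsilon]$, dwell at $s(t_1)$.
- On $[t_1+\epsilon,\alpha+\epsilon]$, follow $s(t-\epsilon)$.
- On $[\alpha+\epsilon,\beta]$, take the point closest to $s(t)$ among those within $t-\alpha-\epsilon$ of $s(\alpha)$.

For $\epsilon\le\beta-\alpha-|s(\beta)-s(\alpha)|$, the new path rejoins $s$ at time $\beta$. It differs from $s$ by at most $\epsilon$. The integral of $\Psi$ along the path increases by at least
$$\epsilon\Big[\psi(t_1)-\psi(\alpha)+\int_{t_1}^\alpha\partial_t\Psi(t,s(t))\,dt-C\sigma m(\alpha)\Big]+o(\epsilon),$$
where the last term in the bracket accounts for $[\alpha+\epsilon,\beta]$. By optimality and (6), with $y\le z\le C\epsilon$, this increase is at most $C\epsilon^2$. So the bracket is nonpositive.

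By (9), $\psi(\alpha)\le C\sigma m(\alpha)$. By Lemma 3(a), $-\partial_t\Psi\le(C-\dot m/m)\Psi$ almost everywhere, and $\dot m\le0$. Therefore
$$\psi(t_1)\le C\sigma m(\alpha)+\int_{t_1}^\alpha(C-\dot m/m)\,\psi\,dt.$$
Gronwall's inequality gives $\psi\le C\sigma m$ on $\mathcal I=[\alpha-\ell,\alpha]$.

If $\alpha<1/4$, use the time-reversed variation with $\mathcal I=[\beta,\beta+\ell]\subset[0,3/4]$. There $m\ge1/4$, so $|\partial_t\Psi|\le C\Psi$, and the same bound follows. In both cases, every path on $\mathcal I$ with the endpoint values of $s$ stays within $r_{\min}/2$ of $p$. So (9) applies and yields $|s-p|\le C\sigma$ on $\mathcal I$.

*Step 2: staying near the border is not optimal.* Replace $s$ on $\mathcal I$ by its upper envelope $U$. On the middle third of $\mathcal I$ we have $U-p\ge\ell/3-C\sigma$ and $m\ge\ell/3$. By (9) and $\Psi\ge0$, the integral of $\Psi$ increases by at least $c\ell^3-C\sigma\ell$. Also $y\le z\le C\ell^2$. For small $\ell$, (6) bounds the change in $\int_0^T\xi$ by
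$$-c\ell^3+C\sigma\ell+C\ell^4\le-c\ell^3+C\ell^4<0.$$
Fix such an $\ell$. This contradicts optimality and proves the claim.

*Step 3: counting pieces.* Call a maximal nondegenerate time interval spent in a border a *pass*. By the claim, every pass that contains neither $0$ nor $T$ lasts exactly $\sigma$. So there are at most $T/\sigma+2$ passes. Cut $[0,T]$ at their endpoints and at the multiples of $\sigma$. This gives at most $3T/\sigma+5\le8T/\sigma$ intervals.

On an interval inside a pass, $s$ is already a single piece. On any other interval, $s$ avoids the interiors of the borders, and its range has length at most $\sigma$. It therefore senses at most one target $i$. Replace it by $\Pi_{x_i}$, choosing any $i$ if no target is sensed.

Do this for all agents. No $\eta_i$ decreases, so the new policy is optimal by Lemma 1(b). It has at most $24T/\sigma$ pieces per agent. ∎

Condition (8) includes every separated configuration in $X$. The bound of [1] does not depend on the target dynamics and is smaller when the gaps are wide. The bound of Prop. 2 stays fixed as the gaps shrink to zero and become small overlaps.

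## V. A Matching Lower Bound

Under a wide overlap, an agent may have to move at an intermediate speed to balance two targets. In the following instance, one agent must keep moving, and its motion continually disturbs the balance that the other agent maintains. The radii depend on both the target and the agent, as the model of [1] allows.

**Proposition 3.** *There is an instance with two agents and four scalar stable targets, and a constant $c>0$, such that*
$$J_T^*(n)\ge J_T^*+c\,(T/n)^4\qquad\text{for all }n\ge T\ge1.$$

*Proof.* Let $A_i=-1/2$, $H_i=1$ and $R_i=Q_i$, with $Q_1=Q_2=1$ and $Q_3=Q_4=1/12$. Then $Y_i=Q_i/\Omega_i$ solves
$$\dot Y=Y-Y^2+\eta\tag{10}$$
with input $\eta_i$. Start every $Y_i$ at $Y^\circ=(1+\sqrt3)/2$, the equilibrium for $\eta=1/2$. For inputs in $[0,2]$, the solution stays in $[1,2]$.

Write $f(\eta)=\int_0^T1/Y$, so that $TJ_T=\sum_iQ_if(\eta_i)$. Identity (5) gives
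$$f(\tilde\eta)\ge f(\eta)-\int_0^Tw\,(\tilde\eta-\eta)+\frac18\int_0^T(\tilde Y-Y)^2.\tag{11}$$
By (4), $w(t)=\int_t^TY(\tau)^{-2}\exp\big(-\int_t^\tau(2Y-1)\big)d\tau$. Hence, for every reference input,
$$\mu/12\le w\le\mu,\qquad\mu(t)=1-e^{-(T-t)}.\tag{12}$$

Place the targets at $0$, $1$, $3$ and $3+3\epsilon$, with radii
$$r_{1,1}=r_{2,1}=1,\qquad r_{1,2}=r,\qquad r_{2,2}=2r,\qquad r_{3,j}=r_{4,j}=\epsilon.$$
The numbers $\epsilon\le1/4$ and $r\ge4$ are fixed in Step 2. The function $\omega=g_{1,2}-g_{2,2}$ is 1-Lipschitz, takes values in $[-1,1]$, and has slope $-1/(2r)$ on $[1,4]$. The agents start at $s_2(0)=3$ and $s_1(0)=(1+\omega(3))/2$.

*Step 1: agent 1 should balance targets 1 and 2.* Given a policy $u$, let $u^\circ$ keep $s_2$ and replace $s_1$ by the path $(1+\omega(s_2))/2$, which lies in $[0,1]$. Under $u^\circ$, targets 1 and 2 both receive the input
$$\bar\eta=\tfrac12\big(1+g_{1,2}(s_2)+g_{2,2}(s_2)\big).$$
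Under $u$, put $\Delta=1-g_{1,1}(s_1)-g_{2,1}(s_1)\ge0$. Then
$$\eta_1+\eta_2=2\bar\eta-\Delta,\qquad g_{3,1}(s_1)+g_{4,1}(s_1)\le\Delta.$$
Apply (11) to each target, with $u^\circ$ as the reference. By (12), the linear terms contribute at least $\frac1{12}\int\mu\Delta$ for targets 1 and 2, and at least $-\frac1{12}\int\mu\Delta$ for targets 3 and 4. Targets 1 and 2 have the same reference solution, so their quadratic terms give
$$J_T(u)\ge J_T(u^\circ)+\frac1{16T}\int_0^T(Y_1-Y_2)^2.\tag{13}$$

*Step 2: agent 2 must keep moving.* Let $J_0=\big(2f(3/2)+f(1/2)/6\big)/T$. Consider the intervals $[k,k+1]\subset[0,T]$ with integer $k$. Call one *idle* if at least one of targets 3 and 4 is never sensed by agent 2 during it.

Under $u^\circ$, the neglected target solves (10) with $\eta=0$ on an idle interval. The constant $Y^\circ$ is not such a solution. By compactness of the initial values in $[1,2]$, the integral of $(Y-Y^\circ)^2$ over that interval is at least a positive absolute constant.

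Suppose that at least half of the intervals are idle, so that at least $T/4$ are. Under $u^\circ$ we have $\bar\eta\le3/2$ and $\eta_3+\eta_4\le1$. Apply (11) with the reference inputs $3/2$ for targets 1, 2 and $1/2$ for targets 3, 4. This gives
$$J_T(u^\circ)\ge J_0+2c_0\tag{14}$$
for an absolute constant $c_0>0$.

For comparison, let agent 2 shuttle between $x_3$ and $x_4$, dwelling for a time $\sqrt\epsilon$ at each, while agent 1 balances. Then $\bar\eta\ge3/2-4/r$, so $f(\bar\eta)\le f(3/2)+4T/r$ by (11) and (12). For $i=3,4$, the input $\eta_i$ has period $O(\sqrt\epsilon)$ and mean $1/2+O(\sqrt\epsilon)$. The difference $D=Y_i-Y^\circ$ solves
$$\dot D=-aD+\eta_i-\tfrac12,\qquad a=Y_i+Y^\circ-1\in[1,3],\qquad D(0)=0.$$
Variation of constants, with the zero-mean part of the input integrated by parts, gives $D=O(\sqrt\epsilon)$ uniformly in time. Thus $J_T^*\le J_0+8/r+O(\sqrt\epsilon)$, with an absolute implied constant.

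Fix $\epsilon$ and $r$ so that $J_T^*\le J_0+c_0$ for all $T$. If at least half of the intervals are idle, then (13) and (14) give
$$J_T(u)-J_T^*\ge c_0\ge c_0(T/n)^4.$$

*Step 3: balancing requires many switches.* Let $u$ be move-and-dwell with at most $n$ switches per agent, and suppose that fewer than half of the intervals are idle. Agent 2 then crosses the gap $[3+\epsilon,3+2\epsilon]$ at least $T/4$ times.

Cut $[0,T]$ at all switching times, at the times when agent 1 passes one of $-1,0,1,2$, and at the times when agent 2 passes an endpoint of the gap. This gives at most $7(2n+1)\le21n$ intervals. Keep those on which agent 2 moves inside the gap. Their lengths $\ell_k$ are at most $\epsilon$ and sum to at least $\epsilon T/4$.

On such an interval $[\alpha,\beta]$, the function $e=\eta_1-\eta_2$ is affine. Its slope is an integer plus or minus $1/(2r)$, so $|\dot e|\ge1/(2r)$. The difference $D=Y_1-Y_2$ satisfies $e=\dot D+aD$, with $a=Y_1+Y_2-1\in[1,3]$. Let $\chi=(t-\alpha)^2(\beta-t)^2$. Two integrations by parts give
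$$\frac{\ell_k^5}{60r}\le\Big|\int_\alpha^\beta\chi\dot e\Big|=\Big|\int_\alpha^\beta(\ddot\chi-a\dot\chi)D\Big|\le C\ell_k^{5/2}\Big(\int_\alpha^\beta D^2\Big)^{1/2}.$$
Hence $\int_\alpha^\beta D^2\ge c\ell_k^5$. By Hölder's inequality,
$$\int_0^T(Y_1-Y_2)^2\ge c\sum_k\ell_k^5\ge c\,\frac{(\epsilon T/4)^5}{(21n)^4}.$$
Since $J_T(u^\circ)\ge J_T^*$, the result follows from (13). ∎

On this instance, $J_T^*(n)-J_T^*$ has exact order $(T/n)^4$ for large $n/T$, uniformly in $T\ge1$. In particular, the exact conclusion of [1, Prop. 4] cannot hold for all overlaps, with any finite number of switches.

## VI. Steady State Persistent Monitoring

The infinite horizon method of [1] optimizes one period of a periodic trajectory. To assess it, let
$$\bar J(u)=\limsup_{t\to\infty}J_t(u),\qquad J_\infty^*=\inf_u\bar J(u),$$
where the infimum is over all policies, periodic or not. A periodic policy may be preceded by a finite move-and-dwell transit to its starting positions. The idea of repeating a long finite horizon schedule appears, in discrete time, in [3].

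**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(a) There is a constant $T_0$ such that, for $T\ge T_0$ and $n\ge C_0(1+1/\rho)T$, some $T$-periodic move-and-dwell policy with at most $n+2$ switches per agent and period satisfies*
$$\bar J\le J_\infty^*+C(T/n)^4+C/T.$$
*Under (8), it suffices that $n\ge24T/\sigma$, and the term $C(T/n)^4$ can be omitted.*

*(b) In the instance of Prop. 3, let $n\ge T$. Every $T$-periodic move-and-dwell policy with at most $n$ switches per agent and period satisfies $\bar J\ge J_\infty^*+c(T/n)^4$.*

*Proof.* Let $\underline J=\liminf_{t\to\infty}J_t^*$, so that $\underline J\le J_\infty^*$. For a suitable long horizon, an optimal policy contains a block of length $T$ whose average cost is at most $\underline J+1/T$. On this block $\xi\le B$.

From the given initial state, reach the starting positions of the block at time $d$, and then copy the block. By Lemma 1(a), the covariances are bounded by a constant up to time $d$. By Lemma 1(b), after a further time $\tau$ they are at most $1+Ce^{-q\tau/B}$ times those of the block. Truncating at time $T$ gives
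$$J_T^*\le\underline J+C/T.\tag{15}$$

Now take the policy constructed in Prop. 1, or in Prop. 2 if (8) holds. It has at most $n$ pieces per agent, stays within distance one of $X$, and satisfies $\xi\le2B$. Replace its last $d+1$ time units by a return to the initial positions. This adds at most two pieces per agent. By Lemma 1(a), the resulting loop satisfies $\xi\le B'$ on $[0,T]$ for a constant $B'$, and $\int_0^T\xi$ increases by at most $C$.

Repeat the loop, and let $\Omega_i$ denote the covariances in its first period. Put $k=2B'\Lambda$, and choose $T_0\ge d+1$ with $ke^{-qT_0/B'}\le1$. Suppose that a period starts with covariances $\hat\Omega_i(0)\preceq(1+k)\Omega_i(0)$. By Lemma 1(b),
$$\hat\Omega_i(\tau)\preceq\big(1+ke^{-q\tau/B'}\big)\Omega_i(\tau),\qquad0\le\tau\le T.$$
In particular, $\hat\Omega_i(T)\preceq2B'I\preceq k\,\Omega_i(0)$, so the supposition holds in every period. The integral of $\xi$ over each period therefore exceeds that over the first by at most $C$. Together with (15), this proves (a), even with $\underline J$ in place of $J_\infty^*$.

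Letting $T$ and $n/T$ tend to infinity now shows that $J_\infty^*=\underline J$. A policy as in (b) has at most $nt/T+O(1)$ switches per agent on $[0,t]$. Apply Prop. 3 on the horizon $t$ and let $t\to\infty$. ∎

For a fixed instance, a periodic move-and-dwell trajectory with $O(\epsilon^{-5/4})$ parameters therefore comes within $\epsilon$ of the best infinite horizon cost.

## VII. Conclusion and Future Work

We have quantified the loss from the move-and-dwell parameterization in the one-dimensional model of [1] when the sensing ranges are not separated. The loss is of fourth order in the mean time between switches, uniformly over horizons $T\ge1$, and this order cannot be improved in general. For sufficiently narrow overlaps the loss is zero.

These results show that good parameters exist. They do not guarantee that gradient descent finds them. We have not optimized the constants, and we do not know whether the dependence on $\rho$ in Prop. 1 or the rate $1/T$ in Prop. 4 is necessary. The proof of Prop. 1 uses the piecewise affine form of $g_{i,j}$, so curved sensing profiles and higher dimensions need a separate analysis.

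## Appendix A. Proof of the Uniform Covariance Bound

We use the following result from [1, Prop. 2 and its proof], which rests on [12]. Under Assumptions 1 and 2, suppose that $\eta_i$ is continuous, nonnegative, periodic and positive on some interval. Then the Riccati equation in (1) has a periodic solution that attracts every solution with a positive definite initial value.

*A patrol.* Send agent 1 to the left end of $X$, and let it sweep $X$ back and forth at full speed. It passes $x_i$ at times $t_i+2dk$, $k\ge0$, with $t_i\le2d$. After each passage, $\eta_i\ge1/2$ for a time $r_{\min}/2$. Hence $\eta_i(t_i+t)\ge\pi(t)$ for $t\ge0$, where $\pi\ge0$ is a nonzero continuous $2d$-periodic function that depends only on $d$ and $r_{\min}$.

Apply the quoted result to $\pi$ and compare using Lemma 1. This gives a constant $B_1$ with the following property. For every $\kappa$, a patrol that starts with $\xi\le\kappa$ keeps $\xi$ bounded and satisfies $\xi\le B_1$ after a transient. The bound and the length of the transient depend only on $\kappa$ and the model data.

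After the transient, a further $d$ time units suffice to bring all agents to any prescribed positions in $X$. During that time $\xi\le B_2$, for a constant $B_2\ge B_1$, by Lemma 1(a). Fix $\kappa=\max(B_2,\xi(0))$. We obtain constants $\ell_0$ and $K_0$ such that:

> (P) From any state with positions in $X$ and $\xi\le\kappa$, and for any $\ell\ge\ell_0$, the agents can reach prescribed positions in $X$ at time $\ell$, with $\xi(\ell)\le\kappa$ and $\int_0^\ell\xi\le\kappa\ell+K_0$.

*An exchange argument.* Along an optimal policy, choose $[\alpha,\beta]\subset[0,T]$ to maximize
$$E=\int_\alpha^\beta(\xi-\kappa).$$
We show that $E\le C$. Maximality and $\xi(0)\le\kappa$ give
$$\xi(\alpha)\le\kappa,\qquad\int_\beta^{\beta+\tau}\xi\le\kappa\tau\quad(0\le\tau\le T-\beta).\tag{16}$$
If $\beta-\alpha\le\ell_0$, Lemma 1(a) bounds $E$.

Otherwise, use (P) on $[\alpha,\beta]$, ending at the original positions, and then resume the original paths. This saves at least $E-K_0$ on $[\alpha,\beta]$. At time $\beta$, the new covariances satisfy $\tilde\Omega_i\preceq\kappa I\preceq\kappa\Lambda\Omega_i$. By (16) and the Cauchy-Schwarz inequality, $\int_\beta^{\beta+\tau}1/\xi\ge\tau/\kappa$. Lemma 1(b) therefore bounds the extra cost after $\beta$ by
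$$\kappa\Lambda\int_0^{T-\beta}\xi(\beta+\tau)\,e^{-q\tau/\kappa}\,d\tau\le\kappa^3\Lambda/q.$$
The last inequality follows from (16) by integration by parts. Optimality now gives $E\le K_0+\kappa^3\Lambda/q$.

It follows that every unit interval in $[0,T]$ contains a time at which $\xi\le\kappa+E$. Together with $\xi(0)\le\kappa$ and $\dot\xi\le C(1+\xi)$, this bounds $\xi$ on $[0,T]$ and proves Lemma 2. ∎

## Appendix B. Proof of the Sensitivity Estimates

We omit the index $i$. Lemmas 1 and 2 give $\Lambda^{-1}I\preceq\Omega\preceq BI$, so $F$ is bounded. Along $\dot x=F'x$,
$$\tfrac{d}{dt}(x'\Omega x)=-x'(Q+\eta\Omega G\Omega)x\le-\lambda\,x'\Omega x,\qquad\lambda=q/B.$$
Consequently,
$$\|\Phi(t,\tau)\|^2\le B\Lambda\,e^{-\lambda(t-\tau)}\qquad(t\ge\tau).\tag{17}$$

*Part (a).* By (4) and (17), $P\preceq CmI$. Since $F$ is bounded, so is $\Phi(\tau,t)^{-1}$ for $0\le\tau-t\le1$. Hence also $P\succeq cmI$. As $G\succeq0$ and $G\neq0$, we get $cm\le w\le Cm$.

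The input $\eta$ is $(N/r_{\min})$-Lipschitz. By (1) and (2), $\dot\Omega$ and $\dot F$ are bounded and $C$-Lipschitz. The equation $\dot P=-FP-PF'-\Omega^2$ then shows that $\dot P$ and $\ddot P$ are bounded and that $\ddot P$ is $C$-Lipschitz. The same holds for $w$.

For $t\le T-1$ we have $v=w$. For $t\ge T-1$, since $w(T)=0$,
$$v(t)=-\int_0^1\dot w\big(T-\theta(T-t)\big)\,d\theta.$$
So $v$ is $C$-Lipschitz.

*Part (b).* By (3),
$$D(t)=\int_0^t\Phi(t,\tau)\,\big(\delta G-DQD\big)(\tau)\,\Phi(t,\tau)'\,d\tau.\tag{18}$$
Integrate the term containing $\delta$ by parts and use (17). This gives
$$\|D(t)\|\le C_1y+C_1\sup_{\tau\le t}\|D(\tau)\|^2$$
for a constant $C_1$. If $4C_1^2y_0<1$, then continuity and $D(0)=0$ imply $\|D\|\le2C_1y$ on $[0,T]$.

Decrease $y_0$ so that $2C_1y_0\le1/(2B)$. Then $\tilde W\succeq W/2$, so $\tilde\Omega\preceq2\Omega$ and $\tilde\xi\le2B$. The remainder in (5) is therefore at most $C\int_0^T\|D\|^2\le CTy^2$.

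Finally, (17), (18) and $\|D\|\le2C_1y_0$ give
$$\|D(t)\|\le C\int_0^te^{-\lambda(t-\tau)}\big(|\delta(\tau)|+y_0\|D(\tau)\|\big)\,d\tau.$$
For $y_0$ small enough, the last term can be absorbed in both the supremum norm and the $L^1$ norm. Both norms of $D$ are then at most $Cz$, so $\int_0^T\|D\|^2\le Cz^2$. Summing (5) over the targets proves (6), and with it Lemma 3. ∎
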